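# LOWER BOUNDS FOR METHODS OF WEIGHTED CENTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao and Todd associate with a system of two-sided linear inequalities the center of the smallest ellipsoid obtainable by weighting the inequalities. We use this center, computed exactly, as the test point of a cutting-plane method. The method starts from a cube, keeps every cut, never relaxes a bound, and bounds each new cut at least as well as the current ellipsoid does. For large $n$, it needs $\Theta(n^2\ln(1/\varepsilon))$ cuts in the worst case to find a point of a polytope containing a cube of side $\varepsilon\le 1/8$. Thus optimizing all the weights, even with the best possible bounds, improves the guarantee of the ellipsoid method by at most a constant factor. With their second center and unit normals, $\Omega(\varepsilon^{-1/4})$ cuts can be needed in three variables. In contrast, their sliding objective method with exact centers takes asymptotically between $(n-1)\ln(1/\varepsilon)$ and $(n+1)\ln(1/\varepsilon)$ iterations on every problem with an interior point and a unique optimal solution.

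**Key words.** weighted center, cutting planes, the ellipsoid method, lower bounds, linear programming

**AMS subject classifications.** 65K, 90C

## 1. Introduction and a history of test points

Consider the system

$$\text{(FP)}\qquad l\le A^Tx\le u,$$

where $A$ is an $n\times m$ matrix of rank $n\ge2$ with nonzero columns $a_j$. We assume that its solution set $P$ has an interior point. The $j$th pair of inequalities, which we call a *slab*, says that

$$q_j(x):=(a_j^Tx-l_j)(u_j-a_j^Tx)\ge0 .$$

So for weights $d\ge0$, the set $E(d):=\{x:\sum_jd_jq_j(x)\ge0\}$ contains $P$.

Burrell and Todd [3] represented the ellipsoids of the ellipsoid method in this way. That method changes one weight at a time and can be viewed as coordinate descent on the volume [9, 15]. Liao and Todd [10] proposed to optimize all the weights, in the hope of needing far fewer iterations. Their Model I minimizes the volume of $E(d)$, and their Model II minimizes a simpler surrogate. Each defines a center of $P$, which they present alongside the centers used in earlier cutting-plane methods. We ask how much these centers can achieve if their computation is free.

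The usual measure of a center is the number of cuts it needs to locate an unknown convex subset of $[-1,1]^n$ containing a cube of side $\varepsilon$. Every method needs $\Omega(n\ln(1/\varepsilon))$ cuts [11]. This order is attained by the centroid (Levin [8], Newman [13]) and by the center of the largest inscribed ellipsoid (Tarasov, Khachiyan, and Erlich [14]). Vaidya's volumetric center [16] needs $O(n\ln(n/\varepsilon))$ cuts, and later work has reduced the arithmetic per cut [5]. The ellipsoid method guarantees only $O(n^2\ln(1/\varepsilon))$; see [2].

Weighted ellipsoids have since been used to certify infeasibility by Lamperski, Freund, and Todd [6]. Todd [15] added stronger bounds and steps that decrease weights, and observed iteration counts growing roughly like $n^{1.7}$. For the fully optimized ellipsoid, we know of no earlier result that narrows the gap between the orders $n$ and $n^2$.

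Our main result, Theorem 3.5, closes this gap at the upper end. One fixed list of inequalities forces $\Omega(n^2\ln(1/\varepsilon))$ cuts when exact Model I centers are used. It does so for all rules that generate and tighten bounds as in conditions (B1)–(B3) of §3. These range from reading a bound off the current ellipsoid to solving a linear program for every bound.

The example makes the center run through a binary counter. The counting inequalities are adapted from those that describe lexicographically ordered 0–1 vectors [4, 7]. The resulting behavior resembles that of Kelley's method in the exponential example of [12, §3.3]. The work lies in making a weighted center act like the solution of such a linear program.

In §2 we record the optimality conditions of Model I and find the rate of the sliding objective method of [10], where the cuts are parallel and a factor of order $n$ really is gained. Section 3 treats general cuts, §4 treats Model II, and §5 concludes. Throughout, $e$ is the vector of ones, $e_j$ is the $j$th unit vector, and arithmetic is exact.

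## 2. Model I and parallel cuts

### 2.1. Properties of the center

Let $D:=\operatorname{diag}(d)$, with $ADA^T$ nonsingular. Let $f(d)$ be the maximum of $\sum_jd_jq_j$, attained at $x_c$. Then

$$E(d)=\{x:(x-x_c)^TADA^T(x-x_c)\le f(d)\},\qquad \partial f/\partial d_j=q_j(x_c).$$

We use the following results of [10, §2.1]. The function $F(d):=f(d)+\det(ADA^T)^{-1/n}$ is convex and attains its minimum. The weights minimizing the volume are the positive multiples of its minimizers. They all give the same ellipsoid $E$ and the same center $x_c$, which is interior to $P$. Clearly $E$ is unchanged when a column and its bounds are rescaled.

Scale optimal weights so that $f(d)=n$. Put $X:=(ADA^T)^{-1}$ and $\|a\|_X:=(a^TXa)^{1/2}$, so that

$$\max_{x\in E}a^Tx=a^Tx_c+\sqrt n\,\|a\|_X. \tag{1}$$

Define the slacks $s_j:=a_j^Tx_c-l_j$ and $\bar s_j:=u_j-a_j^Tx_c$, and let

$$w_j:=d_j\|a_j\|_X^2,\qquad \mu_j:=d_j(\bar s_j-s_j).$$

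We call column $j$ *active* if $d_j>0$.

LEMMA 2.1.

(i) *$\|a_j\|_X^2\le s_j\bar s_j$, with equality for active columns. Conversely, weights with $f(d)=n$ that have this property are optimal.*

(ii) *$\sum_jw_j=n$, and the sum of $w_j$ over any set of columns is at most the dimension of their span.*

(iii) *$\sum_j\mu_ja_j=0$ and $\mu_j=w_j(1/s_j-1/\bar s_j)$.*

*Proof.* The $j$th partial derivative of $n\ln f-\ln\det(ADA^T)$ is $s_j\bar s_j-\|a_j\|_X^2$. When $d$ is rescaled to make the two terms of $F$ equal, $\nabla F$ is a positive multiple of this gradient. So (i) states the Karush–Kuhn–Tucker conditions for $F$.

The $w_j$ form the diagonal of the orthogonal projector $D^{1/2}A^TXAD^{1/2}$, which has rank $n$. A principal submatrix has eigenvalues at most 1, and rank at most that of the corresponding columns. This gives (ii).

The first part of (iii) says that the gradient of $\sum_jd_jq_j$ vanishes at $x_c$. The second follows from $w_j=d_js_j\bar s_j$. □

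### 2.2. The sliding objective method

Let $c\ne0$, and let $z^*$ be the minimum of $c^Tx$ over $P$. Algorithm 4.1 of [10] first finds the center of (FP). At iteration $k=0,1,\dots$ it finds the center $x^k$ of (FP) augmented by a slab $l_0^k\le c^Tx\le u_0^k$. Here $u_0^k$ is the objective value at the previous center, and $l_0^k$ is the minimum of $c^Tx$ over the previous ellipsoid. Put

$$g_k:=u_0^k-z^*,\qquad W_k:=u_0^k-l_0^k.$$

For its convergence, [10] refers to the analysis of the ellipsoid method. With exact centers the rate is better.

THEOREM 2.2. *Suppose the centers are exact. Then $g_k\le(n/(n+1))^kW_0$. If the optimal solution is unique, then*

$$\liminf_{k\to\infty}g_{k+1}/g_k\ge(n-1)/n .$$

*In that case, the number of iterations needed to reach $g_k\le\varepsilon$ lies between $(n-1-o(1))\ln(1/\varepsilon)$ and $(n+1+o(1))\ln(1/\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* By induction, each ellipsoid contains the optimal solutions and each center is interior, so $0<g_k\le W_k$. The two slacks of the objective slab at $x^k$ are $\delta:=g_k-g_{k+1}$ and $W_k-\delta$. By (1) and Lemma 2.1(i),

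$$2W_{k+1}\le2\sqrt{n\delta(W_k-\delta)}\le W_k+(n-1)\delta .$$

With $\Phi_k:=W_k+(n-1)g_k$, this reads $\Phi_{k+1}+W_{k+1}\le\Phi_k$. Since $ng_k\le\Phi_k\le nW_k$ for all $k$, the upper bound follows.

Now let $x^*$ be the unique optimal solution, so that $x^k\to x^*$. For the original slabs binding at $x^*$, Lemma 2.1(i) gives $\|a_j\|_X\to0$. Their normals span $R^n$, so $X\to0$. The other original slabs are therefore eventually inactive.

For a binding slab, Lemma 2.1(iii) gives $\mu_ja_j^T(x^k-x^*)=w_j(1-o(1))$. Multiplying $\sum_j\mu_ja_j=0$ by $x^k-x^*$, we obtain

$$(n-w_0)(1-o(1))=-\mu_0g_{k+1}\le w_0g_{k+1}/\delta .$$

As $w_0\le1$, we conclude that $\delta\le(1+o(1))g_{k+1}/(n-1)$. □

## 3. General cuts via Model I

### 3.1. The algorithm

Let $Q\subseteq[-1,1]^n$ be a convex set containing a cube of side $\varepsilon$. Given a point, an oracle either accepts it as a member of $Q$ or returns an inequality that holds on $Q$ and fails at the point.

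ALGORITHM 3.1.

- Initialization. Set $A=I$, $l=-e$, $u=e$, and $K=[-1,1]^n$.
- Iteration. Compute the exact Model I center $x_c$ and ellipsoid $E$. If the oracle accepts $x_c$, stop. Otherwise let $a^Tx\ge b$ be the inequality returned, and set $K\leftarrow K\cap\{x:a^Tx\ge b\}$. If $A$ has a column parallel to $a$, rescale it to equal $a$; if not, append $a$. Choose new bounds in any way such that:

  (B1) every slab contains $K$;

  (B2) no existing bound is relaxed;

  (B3) the bounds on $a^Tx$ lie in the interval $[a^Tx_c,\ \max_{x\in E}a^Tx]$.

The cut may thus be central or deep. Its far bound may come from the ellipsoid, as in [10], or from any stronger duality argument, as in [3, 15]. One may also replace every bound by its best value over $K$ at every iteration.

PROPOSITION 3.1. *Algorithm 3.1 stops after at most $8n^2\ln(5/\varepsilon)$ cuts.*

*Proof.* Choose coordinates and scale the cut so that $x_c=0$, $X=I$, and $a=e_1$. Let $x^+$ and $X^+$ belong to the next system. By Lemma 2.1(i) and (B2), $a_j^TX^+a_j\le q_j(x^+)$ for each old slab. Summing with the old weights gives $\operatorname{tr}X^+\le n-\|x^+\|^2$. Hadamard's inequality then yields

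$$\ln\det X^+\le(\ln X^+_{11}+1-X^+_{11})-\|x^+\|^2 .$$

By (B3), $X_{11}^+\le\sqrt n\,\|x^+\|$. So either $\|x^+\|^2\ge1/(4n)$ or $X_{11}^+\le1/2$, and in both cases $\ln\det X^+\le-1/(4n)$.

Each cut thus multiplies the volume by at most $\exp(-1/(8n))$. The first ellipsoid is the ball of radius $\sqrt n$, whose volume is at most $5^n$, and every ellipsoid contains $Q$. □

### 3.2. The example

Let $i_0\ge10$ be an absolute constant, to be fixed in Lemma 3.3. From here through §3.4, $n$ is sufficiently large in terms of $i_0$, and $0<\varepsilon\le1/8$. Put

$$p:=\lfloor\tfrac74\log_2n\rfloor-7,\qquad \mathcal I:=\{i_0,\dots,p\},\qquad \eta:=n^{-1/4}.$$

Choose disjoint blocks of coordinates $J_i$ of sizes $N_i:=\lfloor n/i^2\rfloor$, for $i\in\mathcal I$. The remaining $N\ge n/2$ coordinates form the block $J_0$. Our inequalities involve only the averages

$$y_i:=\frac1{N_i}\sum_{j\in J_i}x_j,\qquad t:=\frac1N\sum_{j\in J_0}(1-x_j).$$

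Define

$$\kappa_i:=\Big(1-\frac1i\Big)\frac{2^i}n,\qquad \Delta_i:=\Big(\frac{\kappa_i}{2i^3N_i}\Big)^{1/2},\qquad \xi_i:=\frac{y_i}{\Delta_i}-i^3 .$$

Since $N_i\ge n/(2i^2)$, we have

$$\Delta_i\le2^{i/2}/n\le n^{-1/8}. \tag{2}$$

In particular, $y_i\ge1/2$ implies $\xi_i\ge1$. Finally, let

$$T_r:=\tfrac14(1-\eta)^r,\qquad \tau_r:=\frac{T_r-t}{\eta T_r},$$

and let $R$ be the number of integers $r\ge0$ with $T_r\ge\varepsilon$. For an integer $v=\sum_{i\in\mathcal I}v_i2^{i-i_0}$ with binary digits $v_i$, put $Z(v):=\{i\in\mathcal I:v_i=0\}$.

The list begins with the *floors* $\xi_i\ge0$, $i\in\mathcal I$. It continues with *rounds* $r=0,\dots,R-1$. Round $r$ consists of the *level inequality* $t\le T_r$, followed by the *counting inequalities*

$$\sum_{i\in Z(v)}\xi_i+\tau_r\ge1,\qquad v=0,1,\dots,2^{|\mathcal I|}-2. \tag{3}$$

Let $Q$ be the set of points of the cube satisfying the whole list. **The oracle returns the first violated inequality of the list.**

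Every inequality in the list is preserved when some $y_i$ increases or $t$ decreases, and $Q$ contains $[1-\varepsilon,1]^n$. Also, $t\le T_{r+1}$ is equivalent to $\tau_r\ge1$. Hence the floors and the level inequality of a round imply all earlier rounds. The number of inequalities in the rounds is

$$M:=R\,2^{|\mathcal I|}\ \ge\ \frac{\ln(1/(4\varepsilon))}{2\eta}\cdot2^{-i_0-7}n^{7/4}\ =\ 2^{-i_0-8}\,n^2\ln\frac1{4\varepsilon}. \tag{4}$$

Let us explain the idea. The slabs of the cube pull $y_i$ toward zero, which gives $\xi_i$ a price of about $\kappa_i$. Each price exceeds the sum of the lower ones, and $\tau_r$ is more expensive still. A cut repels the center only slightly, because an average of many coordinates has small $X$-norm relative to its range. So $\xi$ follows the binary expansions of $0,1,2,\dots$, and (3) cuts these points off one at a time. A round takes order $n^{7/4}$ cuts and reduces $t$ only by the factor $1-n^{-1/4}$.

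### 3.3. Properties of the centers

Number the inequalities of the rounds $1,\dots,M$. Let $Q_k$ be the set of points of the cube satisfying the floors and inequalities $1,\dots,k$. The algorithm is at *stage $k$* if, apart from floors, it has received exactly inequalities $1,\dots,k$, possibly with repetitions. By (B1), every slab then contains $Q_k$. For $k\ge1$, we let $r$ denote the round of inequality $k$.

After rescaling, there are three kinds of columns:

- The *coordinate columns* are the vectors $e_j$.
- The *level column*, if present, is $a_0=-\nabla t$. We write its slab as $L\le t\le U$.
- The *digit columns* come from floors and counting inequalities. They have the form $a_j=\sum_{i\in S_j}\nabla\xi_i-\alpha_j\nabla t$, with $\emptyset\ne S_j\subseteq\mathcal I$. Here $\alpha_j=0$ for a floor, and $0<\alpha_j\le1/(\eta T_r)$ otherwise.

The last two kinds span at most $p$ dimensions. By Lemma 2.1(ii),

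$$\sum_{j\text{ not coordinate}}w_j=\sum_{j\text{ coordinate}}(1-w_j)\le p, \tag{5}$$

and all terms are nonnegative.

For $i\in\mathcal I$ and $j\in J_i$, both $e$ and $e-2e_j$ lie in $Q$, so the bounds on $x_j$ remain $\pm1$. The system is therefore invariant under permutations within each of these blocks. Since $F$ is convex, we can take optimal weights with the same symmetry.

In what follows, $y_i$, $\xi_i$, $t$, and $\tau_r$ are evaluated at $x_c$ unless stated otherwise. On $J_i$, all coordinates of $x_c$ equal $y_i$, and by (5) the $w_j$ have a common value $\omega_i\in[1-p/N_i,1]$. A component in $J_i$ of the equation $\sum_j\mu_ja_j=0$ now gives

$$\phi_i:=\sum_{j:\,i\in S_j}\mu_j=\frac{\omega_i}{1-y_i^2}\,2N_i\Delta_iy_i=\frac{\omega_i}{1-y_i^2}\,\kappa_i\Big(1+\frac{\xi_i}{i^3}\Big). \tag{6}$$

We first show that the center stays very close to the level bound.

LEMMA 3.2. *Suppose that, at stage $k$, $x_c\in Q_k$ and $t\le1/4$. Then $0<y_i\le n^{-1/9}$ for all $i\in\mathcal I$. Every digit column satisfies*

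$$s_j\ge\xi_i-1,\qquad \bar s_j\ge\frac1{2\Delta_i}\ge1\qquad\text{for all }i\in S_j. \tag{7}$$

*Moreover, the level column is present, and $U-t\le24t/n$.*

*Proof.* The floors give $y_i>0$. Suppose $\xi_i>1$, and lower the coordinates in $J_i$ equally until $\xi_i=1$. The new point lies in $Q_k$, because all terms on the left of its counting inequalities are nonnegative. It therefore lies in every slab, which proves the first part of (7).

Still supposing $\xi_i>1$, we find from (5), (6), and $\mu_j\le w_j/s_j$ that

$$N_i\Delta_i^2(\xi_i-1)\le N_i\Delta_iy_i\le\phi_i\le\frac p{\xi_i-1}.$$

So whether or not $\xi_i>1$,

$$y_i\le(i^3+1)\Delta_i+\sqrt{p/N_i}\le n^{-1/9}.$$

The first of these bounds, with (2) and (6), gives $\phi_i\le3N_i\Delta_iy_i\le2\kappa_i+\sqrt n$. Raising $y_i$ to 1 also keeps the point in $Q_k$, which proves the second part of (7).

Since $\mu_j\ge-w_j/\bar s_j\ge-w_j$ for digit columns, the negative parts of their multipliers sum to at most $p$. Each digit column involves some $i\in\mathcal I$, and $\sum_i\kappa_i\le n^{3/4}/64$. Hence

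$$\sum_{j\text{ digit}}\max\{\mu_j,0\}\le\sum_{i\in\mathcal I}(\phi_i+p)\le\frac{n^{3/4}}{32}+p(\sqrt n+p)\le\frac{n^{3/4}}{24}. \tag{8}$$

We turn to $J_0$. At least $N/2$ of its coordinates satisfy $1-x_j\le2t$, and by (5) at most $2p$ have $w_j<1/2$. Choose $j\in J_0$ with $1-x_j\le2t$ and $w_j\ge1/2$.

We have $u_j=1$, because $e\in Q$. The point obtained from $e$ by subtracting $\min\{2,Nt\}\ge8t$ from coordinate $j$ lies in $Q_k$. Thus $\bar s_j\le2t$ and $s_j\ge6t$, and Lemma 2.1(iii) gives $-\mu_j\ge1/(6t)$.

Set $\mu_0=0$ if the level column is absent. Component $j$ of the equation in Lemma 2.1(iii) reads

$$\mu_0+\sum_{j'\text{ digit}}\alpha_{j'}\mu_{j'}=-N\mu_j\ge\frac n{12t}.$$

Since $0\le\alpha_{j'}\le1/(\eta t)$, inequality (8) bounds the sum by $n/(24t)$. So $\mu_0\ge n/(24t)$. The level column is thus present, and $U-t=s_0\le w_0/\mu_0\le24t/n$. □

Next we show that each digit is held in place by a nearly tight slab involving no lower digit.

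LEMMA 3.3. *Suppose that, at stage $k\ge1$, $x_c\in Q_k$ and*

$$L\ge-4\sqrt n\,T_r. \tag{9}$$

*Then*

$$\|\nabla t\|_X^2\le120\,T_r^2/\sqrt n. \tag{10}$$

*If $i_0$ is a sufficiently large absolute constant, there are also digit columns $j(i)$, $i\in\mathcal I$, with $\min S_{j(i)}=i$ and $\sum_is_{j(i)}\le1/2$.*

*Proof.* By Lemmas 2.1(i) and 3.2,

$$\|\nabla t\|_X^2\le(U-t)(t-L)\le(24T_r/n)(5\sqrt n\,T_r).$$

This is (10). It implies $\alpha_j^2\|\nabla t\|_X^2\le120$ for every digit column.

The coordinate columns in $J_i$ have weight $d_j=\omega_i/(1-y_i^2)\ge1/2$, and $\nabla\xi_i$ is supported on $J_i$. Therefore

$$\|\nabla\xi_i\|_X^2\le2\|\nabla\xi_i\|^2=4i^3/\kappa_i\le5i^32^{-i}n .$$

These bounds decrease geometrically for $i\ge10$. By the triangle inequality, a digit column with $\min S_j=i$ satisfies

$$\|a_j\|_X^2\le C(i^32^{-i}n+1),$$

where $C$ does not depend on $i_0$. If the column is active, Lemma 2.1(i), (7), and (2) give

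$$s_j=\|a_j\|_X^2/\bar s_j\le2C\,(i^32^{-i/2}+n^{-1/8})=:\sigma_i .$$

Fix $i_0$ so that $2C\sum_{i\ge i_0}i^32^{-i/2}\le1/4$. Then $\sum_{i\in\mathcal I}\sigma_i\le1/2$ for large $n$. It remains to find, for each $i$, an active digit column with $\min S_j=i$.

Every active digit column has $s_j\le1/2<\bar s_j$, so all digit multipliers are nonnegative. As $\phi_i>0$, some active digit column involves $i$, and (7) then gives $0\le\xi_i\le2$. Both $p/N_i$ and $y_i^2$ are $o(p^{-3})$, so (6) yields

$$\Big(1-\frac1i-\frac3{i^3}\Big)\frac{2^i}n\le\phi_i\le\Big(1-\frac1i+\frac3{i^3}\Big)\frac{2^i}n .$$

The factor in parentheses on the right increases with $i$. Using $(i-1)^2>6i$, we obtain

$$\sum_{i'<i}\phi_{i'}\le\Big(1-\frac1{i-1}+\frac3{(i-1)^3}\Big)\frac{2^i}n<\phi_i .$$

If every active column involving $i$ also involved a lower index, we would have $\phi_i\le\sum_{i'<i}\phi_{i'}$. So the required column exists. □

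LEMMA 3.4. *Under the hypotheses of Lemma 3.3, if $k<M$ then $x_c$ violates inequality $k+1$.*

*Proof.* The set $Q_k$ contains a point with $t=T_r$ and all $y_i=1$, so $U\ge T_r$. Lemma 3.2 then gives

$$\tau_r\le24n^{-3/4}<1/2. \tag{11}$$

This settles the case where inequality $k+1$ is the level inequality $\tau_r\ge1$ of the next round.

Otherwise inequality $k+1$ is (3) for some $v$ in round $r$. Fix $i\in Z(v)$. Obtain $x'$ from $x_c$ by lowering $\xi_i$ to 0 and raising $y_{i'}$ to 1 for all $i'<i$. We claim that $x'\in Q_k$.

The floors and level inequalities hold at $x'$, and hence so do the earlier rounds. Consider the counting inequality of round $r$ for some $v'<v$.

- If $\min Z(v')<i$, one of its terms is at least 1 at $x'$, and the others are nonnegative.
- If $\min Z(v')>i$, its value is the same as at $x_c$.
- If $\min Z(v')=i$, let $v''$ be $v'$ with digit $i$ changed to 1. Both $v$ and $v'$ have digit $i$ equal to 0, and all lower digits of $v'$ equal 1. So $v>v'$ must be decided at a digit above $i$, and therefore $v''<v$. The inequality for $v''$ holds at $x'$ by the previous case, and it implies the one for $v'$.

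This proves the claim. Hence $x'$ lies in the slab of column $j(i)$. Since $\min S_{j(i)}=i$,

$$s_{j(i)}\ge a_{j(i)}^T(x_c-x')=\xi_i .$$

Summing over $i\in Z(v)$ and using (11), we get $\sum_{i\in Z(v)}\xi_i+\tau_r<1$. □

### 3.4. The lower bound

THEOREM 3.5. *There are absolute constants $\gamma>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $0<\varepsilon\le1/8$. The polytope $Q$ of §3.2 contains $[1-\varepsilon,1]^n$. With the oracle that returns the first violated inequality, every run of Algorithm 3.1 makes at least*

$$\gamma\,n^2\ln(1/\varepsilon)$$

*cuts, however the bounds are chosen subject to* (B1)–(B3).

*Proof.* We show by induction that the run passes through stages $0,1,\dots,M$, and that (9) holds throughout each stage $k\ge1$.

Consider stage $k<M$. While $x_c\notin Q_k$, the oracle returns a floor or one of inequalities $1,\dots,k$, so the stage does not change. The run is finite by Proposition 3.1, and it can stop only at a point of $Q\subseteq Q_k$. So eventually $x_c\in Q_k$.

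Suppose $k=0$. There is no level column, so Lemma 3.2 shows that $t>1/4=T_0$, and inequality 1 is returned. Lemma 2.1(i) gives $\|e_j\|_X\le1$ for all $j$, whence $\|\nabla t\|_X\le1$. By (1) and (B3), the new slab has $L\ge-\sqrt n=-4\sqrt n\,T_0$.

Suppose $k\ge1$. By Lemma 3.4, inequality $k+1$ is returned. If it belongs to round $r$, then (9) persists by (B2). If it opens round $r+1$, then (1), (10), and (B3) give

$$L\ge-\sqrt{120}\,n^{1/4}T_r\ge-4\sqrt n\,T_{r+1}.$$

In every case, (B2) preserves (9) during the new stage.

Thus at least $M$ cuts are made. The theorem follows from (4), since $\ln(1/(4\varepsilon))\ge\frac13\ln(1/\varepsilon)$. □

### 3.5. Relaxed bounds

Some restriction on the bounds is necessary in Theorem 3.5, because suitably *weakened* bounds give the optimal order.

Describe the current polytope by one-sided inequalities $a_j^Tx\ge l_j$, each with its own column. Let $\{\hat x+Y^{1/2}z:\|z\|\le1\}$ be its largest inscribed ellipsoid. Put $s_j:=a_j^T\hat x-l_j$, so that $a_j^TYa_j\le s_j^2$. John's theorem (see [1]) provides multipliers $\lambda_j\ge0$, positive only where equality holds, such that

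$$\sum_j\lambda_j\,a_ja_j^T/s_j^2=Y^{-1},\qquad \sum_j\lambda_j\,a_j/s_j=0 .$$

It also states that the ellipsoid dilated by the factor $n$ contains the polytope. Hence $u_j:=a_j^T\hat x+ns_j$ is a valid upper bound.

For these bounds, the weights $d_j:=\lambda_j/(ns_j^2)$ give $x_c=\hat x$, $f(d)=n$, and $X=nY$. They are optimal by Lemma 2.1(i). If the upper bounds are reset in this way at every iteration, Model I becomes the method of inscribed ellipsoids, which needs $O(n\ln(1/\varepsilon))$ cuts [14]. Its worst case is better by a factor of order $n$ than that obtained with the tightest bounds.

## 4. General cuts via Model II

Model II chooses $d>0$ to minimize $f(d)+\sum_j1/d_j$. A unique minimizer exists [10, Theorem 3.1], and it satisfies $q_j(x_c)=d_j^{-2}$. Since $\sum_jd_j\nabla q_j(x_c)=0$, the center maximizes the concave function $\sum_j\sqrt{q_j}$ over $P$, and $f(d)$ is the maximum value.

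This center depends on the scaling of the columns. We give them unit length, as in [10, §4.2].

THEOREM 4.1. *Let $n=3$ and $0<\varepsilon\le1/8$. Suppose Algorithm 3.1 is run with unit columns, taking $x_c$ and $E=E(d)$ from the exact Model II weights. There are a polytope containing $[1-\varepsilon,1]^3$ and an oracle for which every run makes at least $\lfloor\varepsilon^{-1/4}/6\rfloor$ cuts.*

*Proof.* Put $\delta:=6\varepsilon^{1/4}$; we may assume $\delta\le1$. The list consists of $x_3\ge1-\varepsilon$, followed by

$$g(x):=x_1+x_2+\frac{x_3-1}{8\varepsilon}\ge k\delta,\qquad k=1,\dots,\lfloor1/\delta\rfloor. \tag{12}$$

All these inequalities hold on $[1-\varepsilon,1]^3$. The oracle returns the first violated one.

While there are only three columns, $x_c=(0,0,(l_3+1)/2)$, and each cut on $x_3$ at least halves $1-l_3$. Once $l_3\ge1-2\varepsilon$, we have $-1/8\le g(x_c)\le0$, and the first inequality of (12) is returned. At that moment $d\ge e$ and $f(d)\le3$, so $E$ lies in a ball of radius 2 about $x_c$.

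By (B2) and (B3), the fourth slab has width at most 2 from then on. Its lower slack on $P$ is at most $(2+1/8)/\|\nabla g\|\le17\varepsilon$. Consequently

$$\sqrt{q_3}+\sqrt{q_4}\le\varepsilon+\sqrt{34\varepsilon}<7\sqrt\varepsilon\qquad\text{on }P. \tag{13}$$

Suppose exactly the first $k\ge1$ inequalities of (12) have been returned. Then $K$ contains $e$, $(k\delta-1,1,1)$, and $(1,k\delta-1,1)$. So the midpoint of the rectangle formed by the first two slabs has coordinate sum at most $k\delta$. The function $\sqrt{q_1}+\sqrt{q_2}$ is maximized at that midpoint and is strongly concave with modulus 1.

If the center had $x_1+x_2\ge(k+1)\delta$, we could move $(x_1,x_2)$ toward the midpoint until $x_1+x_2=k\delta$, and set $x_3=1$. The resulting point lies in $K\subseteq P$. The move has length at least $\delta/\sqrt2$ in the first two coordinates, so it increases $\sqrt{q_1}+\sqrt{q_2}$ by at least $\delta^2/4=9\sqrt\varepsilon$. With (13), this contradicts the maximizing property of the center.

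Hence $g(x_c)<(k+1)\delta$, and no inequality of (12) can be skipped. □

## 5. Summary and conclusions

With exact Model I centers, parallel cuts reduce the objective gap at essentially the rate $1-1/n$, and asymptotically no faster when the optimal solution is unique. For general cuts under (B1)–(B3), the worst case is $\Theta(n^2\ln(1/\varepsilon))$ cuts for large $n$. Neither a faster way of computing the center nor a stronger way of tightening the bounds can change this order. Under the same conditions, the Model II center with unit normals can need a number of cuts exponential in $\ln(1/\varepsilon)$.

The constant in Theorem 3.5 is very small, so the result concerns the order of growth and does not predict behavior at practical sizes. We leave three questions open.

(1) Algorithm 3.1 uses only the coordinate directions and the normals supplied by the oracle. Does the lower bound survive if valid slabs with arbitrary normals may be added?

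(2) Our proofs use exact centers. How much error in the weights does the example tolerate?

(3) The relaxed bounds of §3.5 require the largest inscribed ellipsoid. Is there a rule using only the current weighted ellipsoid that attains $O(n\ln(1/\varepsilon))$ cuts?
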